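# Differential TD Learning at the Optimal Rate, with Unstable Sensitivities and on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential TD learning approximates a value function using the Jacobians of the dynamics along a trajectory. Devraj and Meyn proved consistency for a fixed basis on Euclidean space, under a summability condition on products of these Jacobians. They asked why the method also works on a discrete state space.

This paper introduces an algorithm that uses the same observations and needs no stability condition on the Jacobians. We assume instead a spectral gap and a Lipschitz invariant density. The algorithm is consistent, in Euclidean space and on lattices. It satisfies a finite-time bound that is uniform in the lattice mesh and in the discount factor $\alpha\in[0,1]$.

On the cube, the resulting rate is minimax optimal in every dimension. In dimension one the whole value function is learned with mean-square error $O(1/n)$, whatever the number of states. Every algorithm that sees only the states is polynomially slower in the worst case.

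## 1 Introduction

Let $\boldsymbol X$ be a Markov chain on a set $\mathsf X\subset\mathbb R^d$, generated from an i.i.d. sequence $\boldsymbol N$ by

$$X(t+1)=a(X(t),N(t+1)).\tag{1}$$

Its transition kernel is $P$, its invariant law is $\pi$, and $c\colon\mathsf X\to\mathbb R$ is a known cost. Along with each transition we observe the Jacobian $A(t+1)$ of $a(\cdot,N(t+1))$ at $X(t)$. On a lattice, this is a matrix of difference quotients.

### 1.1 Value functions and their gradients

The discounted and average-cost problems are treated together through

$$h=\pi(c)+\sum_{t\ge0}\alpha^t\,[P^tc-\pi(c)],\qquad 0\le\alpha\le1.\tag{2}$$

For $\alpha=1$ this solves Poisson's equation. For $\alpha<1$, the discounted value function is $h+\alpha\pi(c)/(1-\alpha)$.

Write $D$ for the gradient. For a vector $\psi$ of basis functions, the parameter that minimizes $\mathsf E_\pi|D(\theta^T\psi)-Dh|^2$ is

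$$\theta^*=M^{-1}b,\qquad M=\mathsf E_\pi[D\psi^TD\psi],\qquad b=\mathsf E_\pi[D\psi^TDh].\tag{3}$$

### 1.2 TD-learning with and without derivatives

The $\nabla$-LSTD algorithm of Devraj and Meyn [1] estimates $M$ by its sample average $M(n)$. It estimates $b$ by averaging $\zeta(t)^TDc(X(t))$, where

$$\zeta(t)=\alpha A(t)\zeta(t-1)+D\psi(X(t)).\tag{4}$$

Their main result [1, Prop. 3.4] is convergence to $\theta^*$. It rests on their Assumption A3, which requires of the sensitivity process $S(t)=A(t)\cdots A(1)$ that

$$\sum_{t\ge0}\mathsf E\,|Df(X(t))^TS(t)Dg(X(0))|<\infty\tag{5}$$

for all $f,g$ of suitable growth. The journal version [2] retains an assumption of this kind. The theory in [3] controls expectations involving $S(t)$, but not their absolute values. The result of [1] gives no rate. The success of (4) in a lattice queue is singled out there as the main open problem.

Much more is known when only states are observed. Stability of TD learning goes back to [4], finite-time bounds appear in [5], and optimal nonparametric rates are found in [6]. Subtracting the steady-state mean as a baseline keeps the asymptotic covariance bounded as $\alpha\uparrow1$ [7]. We borrow this baseline.

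Combining the temporal difference with its gradient is Werbos's idea of globalized dual heuristic programming; see [8]. It reappears in [9], with empirical support, and in [10], where the guarantee requires a contraction condition. In regression, derivative data are known to reduce the effective dimension [11, 12]. We know of no earlier result establishing such a gain for the Bellman equation, where differentiation destroys the contraction on which TD theory relies.

### 1.3 Resolvent differential TD-learning

Our approach is to smooth the basis with the resolvent of a Laplacian and use the result as the eligibility vector. After an integration by parts, the mean of the update is close to that of ordinary TD learning, however large the Jacobians are. Its variance is much smaller.

The contributions are as follows.

1. A finite-time bound holds without (5), uniformly in $\alpha$ and in the lattice mesh (Theorem 3.1). On the cube, with any $\ell$ basis functions, the usual variance term $\ell/n$ becomes $n^{-1}\sum_{j\le\ell}j^{-2/d}$.

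2. The conclusion $\theta(n)\to\theta^*$ a.s. is obtained without (5), on both kinds of state space. The entire gradient $Dh$ is recovered as well (Theorem 3.2).

3. The minimax rate is determined with and without Jacobians (Theorem 4.1). For $d\ge3$ and $h\in C^s$, the Jacobians improve it from $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+d-2)}$.

4. We give a necessary and sufficient condition for the original recursion (4) to be consistent on a lattice (Proposition 5.1).

There are two limitations. First, Assumption B below, which replaces (5), is not implied by it. Section 5.1 shows that some replacement is unavoidable. Second, the finite-time bound is stated for bounded Lipschitz functions, and its tuning uses bounds on the model constants. The consistency theorem allows unbounded costs and needs no such tuning.

Section 2 contains the assumptions and the basic identity. The algorithm is analyzed in Section 3, and optimality is proved in Section 4. Section 5 is devoted to examples and Section 6 to conclusions.

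## 2 Model and representations

### 2.1 Markovian model and assumptions

A *box* is a product of $d$ nondegenerate closed intervals, bounded or not. We fix a mesh $\Delta\ge0$ and a known reference probability measure $\mu$ on $\mathsf X$.

- If $\Delta=0$, then $\mathsf X$ is a box, $D$ is the weak gradient, and $\mu$ has a density that is continuous and positive in the interior. We put $x^i=x$.
- If $\Delta>0$, then $\mathsf X$ is the intersection of a box with a translate of $\Delta\mathbb Z^d$, and $\mu$ charges every state. We put $x^i=x+\Delta e_i$ when this point lies in $\mathsf X$, and $x^i=x$ otherwise. The gradient is $D_if(x)=[f(x^i)-f(x)]/\Delta$.

In both cases, the $i$th column of $A(t+1)$ is $D_i$ applied to $a(\cdot,N(t+1))$ at $X(t)$.

By *the unit cube* we mean $[0,1]^d$ if $\Delta=0$, and the set of centers of its cells of side $\Delta$ if $1/\Delta$ is an integer. There $\mu$ is always uniform.

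The subscripts $\pi$ and $\mu$ indicate $L^2$ norms and inner products. The space $\mathsf H=\{g\in L^2(\mu):Dg\in L^2(\mu)\}$ is a Hilbert space under its usual norm. We write $\|f\|_{\rm Lip}$ for $\sup|f|$ plus the Lipschitz constant of $f$. Since $\pi$ is taken, $\varpi=3.14\ldots$

For a continuous $v\ge1$, let $\|f\|_v=\sup|f|/v$, and let $L_\infty^v$ be the space on which this norm is finite. As in [1], the chain is assumed stationary.

**Assumption A1.** We have $\pi(v)<\infty$, and there are $b_0<\infty$ and $\rho_0\in(0,1)$ such that
$$|P^tf(x)-\pi(f)|\le b_0\rho_0^t\|f\|_v\,v(x),\qquad f\in L^v_\infty,\ x\in\mathsf X,\ t\ge0.$$

**Assumption A2.** The sequence $\boldsymbol N$ is independent of $X(0)$, and $a$ is $L$-Lipschitz in its first variable.

The first assumption is that of [1], and the second is slightly weaker than its counterpart there. The constant $L$ is arbitrary.

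**Assumption B.** There are $K\ge1$ and $\gamma\in(0,1]$ such that:

- **B.1:** $\pi=p\mu$, where $K^{-1}\le p\le K$ and $p$ is $K$-Lipschitz. If $\Delta>0$, also $\mu(x)\le K\mu(x^i)$ for all $x,i$.
- **B.2:** $\langle f,(I-P)f\rangle_\pi\ge\gamma\operatorname{Var}_\pi(f)$ for all $f\in L^2(\pi)$.

The density $p$ is unknown and is never estimated. The kernel $P$ need not have a density. Define
$$Gf=f-\alpha[Pf-\pi(f)].$$

**Proposition 2.1.** *Suppose that A1 holds.*

*(i) If $c^2\in L^v_\infty$, then $|P^tc-\pi(c)|\le C\rho_0^{t/2}\sqrt v$. Hence $h^2\in L_\infty^v$ and $Gh=c$.*

*(ii) If $v$ is bounded, then B.2 holds, with $\gamma$ depending only on $b_0\sup v$ and $\rho_0$.*

*(iii) Under B.2, $\langle f,Gf\rangle_\pi\ge\gamma\|f\|_\pi^2$ and $\|Gf\|_\pi\le2\|f\|_\pi$. Hence $G$ has an inverse on $L^2(\pi)$, of norm at most $1/\gamma$.*

*Proof.* Let $\nu_{t,x}=|P^t(x,\cdot)-\pi|$. Then $\nu_{t,x}(v)\le b_0\rho_0^tv(x)$ and $\nu_{t,x}(1)\le2$. Cauchy–Schwarz gives (i).

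For (ii), choose $k$ with $b_0\rho_0^k\sup v\le1/8$. If $\pi(f)=0$, then
$$|P^kf(x)|^2\le\nu_{k,x}(1)\,\nu_{k,x}(f^2)\le\tfrac18[P^kf^2(x)+\pi(f^2)],$$
so $\|P^kf\|_\pi\le\frac12\|f\|_\pi$. Therefore
$$\|f\|_\pi^2\le\mathsf E[f(X(k))-f(X(0))]^2\le k^2\,\mathsf E[f(X(1))-f(X(0))]^2=2k^2\langle f,(I-P)f\rangle_\pi.$$

The lower bound in (iii) follows from
$$\langle f,Gf\rangle_\pi=(1-\alpha)\|f\|_\pi^2+\alpha\langle f,(I-P)f\rangle_\pi+\alpha\pi(f)^2.$$
The upper bound is Jensen's inequality, and invertibility follows from the Lax–Milgram theorem. ∎

On a bounded state space, then, B.1 is the only new assumption. Every irreducible aperiodic chain on a finite lattice box satisfies all the assumptions, for some values of the constants.

### 2.2 Representation for the Bellman error

Call $f$ *admissible* if $\|f\|_{\rm Lip}<\infty$ and, when $\Delta=0$, $f$ is $C^1$. Let $D^+f(t)$ be the gradient of $f(a(\cdot,N(t+1)))$ at $X(t)$. It can be computed from the observations:

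$$D_i^+f(t)=\begin{cases}[A(t+1)e_i]^TDf(X(t+1)),&\Delta=0,\\ \Delta^{-1}\big[f(X(t+1)+\Delta A(t+1)e_i)-f(X(t+1))\big],&\Delta>0.\end{cases}$$

Under A2 and B.1, the function $Pf$ is Lipschitz, $|D^+f(t)|\le\sqrt d\,L\|f\|_{\rm Lip}$, and

$$\mathsf E[D^+f(t)\mid X(t)]=DPf(X(t))\quad\text{a.s.}\tag{6}$$

On a lattice this is linearity. For $\Delta=0$, the theorems of Rademacher and Fubini show that for almost every $x$, the map $a(\cdot,N(1))$ is a.s. differentiable at $x$. Dominated convergence then gives (6).

For $\kappa\ge1$ and $f\in L^2(\mu)$, the *resolvent* $u=U_\kappa f$ is the unique element of $\mathsf H$ such that

$$\kappa\langle u,g\rangle_\mu+\langle Du,Dg\rangle_\mu=\langle f,g\rangle_\mu,\qquad g\in\mathsf H.\tag{7}$$

It depends on $\mu$, and not on the dynamics. Taking $g=u$, and using $\langle f,u\rangle_\mu\le\kappa\|u\|_\mu^2+\|f\|_\mu^2/(4\kappa)$ for the second bound, gives

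$$\kappa\|u\|_\mu\le\|f\|_\mu,\qquad \|Du\|_\mu\le\frac{\|f\|_\mu}{2\sqrt\kappa},\qquad \kappa^2\|u\|_\mu^2+\|Du\|_\mu^2\le\kappa\langle f,u\rangle_\mu.\tag{8}$$

The next result says that (7) remains almost true when $\mu$ is replaced by $\pi$. It will be applied with $r$ equal to the Bellman error.

**Proposition 2.2.** *Suppose that B.1 holds, and let $u=U_\kappa f$. For every bounded Lipschitz $r$,*

$$\kappa\langle u,r\rangle_\pi+\langle Du,Dr\rangle_\pi=\langle f,r\rangle_\pi-\mathcal E(f,r),\tag{9}$$

*where $\mathcal E(f,r)=\sum_i\int D_iu(x)\,D_ip(x)\,r(x^i)\,\mu(dx)$. For every $r\in L^2(\pi)$,*
$$|\mathcal E(f,r)|\le\varepsilon_\kappa\|f\|_\mu\|r\|_\pi,\qquad\varepsilon_\kappa=\frac{\sqrt d\,K^2}{2\sqrt\kappa}.$$

*Proof.* Take $g=pr$ in (7), and use the product rule $D_i(pr)(x)=p(x)D_ir(x)+r(x^i)D_ip(x)$. This gives (9). By B.1,
$$\int|D_ip(x)\,r(x^i)|^2\mu(dx)\le K^3\|r\|_\mu^2\le K^4\|r\|_\pi^2.$$
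The bound follows from Cauchy–Schwarz and (8). ∎

The error $\mathcal E(f,r)$ contains no derivative of $r$. This is why the size of the Jacobians has no bearing on stability.

## 3 Resolvent differential TD learning

### 3.1 Algorithm and main results

Let $\phi=(\phi_1,\dots,\phi_\ell)^T$ be admissible functions, orthonormal in $L^2(\mu)$. Write $f^w=w^T\phi$, and let $\mathsf W\subset\mathbb R^\ell$ be a closed convex set containing $0$. Put $u_j=U_\kappa\phi_j$ and $u=(u_1,\dots,u_\ell)^T$, so that $Du$ is a $d\times\ell$ matrix. The *effective dimension* is
$$\tau=\kappa\sum_{j=1}^\ell\langle\phi_j,u_j\rangle_\mu\le\ell.$$

Given $n\ge4$ transitions, let $m=\lfloor\sqrt n/2\rfloor$ and $I_k=\{km,\dots,(k+1)m-1\}$. Only the odd-numbered blocks are used.

**Resolvent differential TD-learning algorithm.** Fix a gain $q$ and set $w_0=0$. For $j=0,\dots,m-1$, put $f=f^{w_j}$, let $\bar f$ be the average of $f(X(t))$ over $I_{4j+1}$, and compute

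$$\begin{aligned}
\delta(t)&=c(X(t))+\alpha[f(X(t+1))-\bar f]-f(X(t)),\\
\delta^D(t)&=Dc(X(t))+\alpha D^+f(t)-Df(X(t)),\\
Y_j&=\frac1m\sum_{t\in I_{4j+3}}\big[\kappa\,u(X(t))\,\delta(t)+Du(X(t))^T\delta^D(t)\big],\\
w_{j+1}&=\operatorname{Proj}_{\mathsf W}(w_j+\eta_jY_j),\qquad\eta_j=q/(j+q^2).
\end{aligned}\tag{10}$$

The output is $\hat f=f^{w_m}$.

**Theorem 3.1.** *Suppose that A1, A2 and B hold. Let $\|c\|_{\rm Lip}\le R$, and $\|f^w\|_{\rm Lip}\le R$ for all $w\in\mathsf W$. Let $\kappa\ge4dK^5/\gamma^2$ and $q\ge18K^3/\gamma$. Then, for all $\alpha\in[0,1]$ and $n\ge4$,*

$$\mathsf E\|\hat f-h\|_\pi^2\le C\Big[\min_{w\in\mathsf W}\|f^w-h\|_\pi^2+\frac{q^4R^2(1+\tau)}{n}\Big].\tag{11}$$

*The constant $C$ depends only on $d,L,K,\gamma,\rho_0$ and $b_0\pi(v)$. On the unit cube, for every mesh and every basis,*

$$\tau\le\frac{5\kappa}4\sum_{j=1}^\ell j^{-2/d}.\tag{12}$$

The sum in (12) is bounded if $d=1$, of order $\log\ell$ if $d=2$, and of order $\ell^{1-2/d}$ if $d\ge3$.

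Letting the basis grow gives the conclusion of [1] without (5).

**Theorem 3.2.** *Suppose that A1, A2 and B hold, $c^2\in L^v_\infty$, and $\alpha\in[0,1]$. Suppose that problem (3) is well posed: $h\in\mathsf H$, $D\psi\in L^2(\pi)$, and $M$ is nonsingular. Then the estimates $f_n$ and $\theta(n)$ constructed from (10) in Section 3.3 satisfy, with probability one,*
$$\|f_n-h\|_\pi+\|Df_n-Dh\|_\pi\to0,\qquad\theta(n)\to\theta^*.$$
*Their construction uses only $\mu,v,c,\psi,\alpha$ and the observations.*

### 3.2 Derivation and analysis

The assumptions of Theorem 3.1 are in force, and $C$ denotes constants of the kind described there. Given Proposition 2.2, we follow the usual route of monotonicity [4], projected stochastic approximation [5], and independent blocks [13].

**Lemma 3.3.** *If $Z(t)=F(X(t),N(t+1))$ is a square-integrable random vector, then for every $k\ge1$,*
$$\mathsf E\Big|\frac1k\sum_{t<k}Z(t)-\mathsf EZ(0)\Big|^2\le\frac{16\,\mathsf E|Z(0)|^2}{\gamma^2k}.$$

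*Proof.* Let $\sigma^2=\mathsf E|Z(0)|^2$ and $\bar F(x)=\mathsf EF(x,N(1))$. Proposition 2.1(iii), with $\alpha=1$, gives $\hat F$ with $(I-P)\hat F=\bar F-\pi(\bar F)$ and $\|\hat F\|_\pi\le\sigma/\gamma$. Then
$$Z(t)-\mathsf EZ(0)=\big[Z(t)-\bar F(X(t))+\hat F(X(t+1))-P\hat F(X(t))\big]+\hat F(X(t))-\hat F(X(t+1)).$$
The bracket is a martingale difference with $L^2$ norm at most $2\sigma/\gamma$, and the remaining terms telescope. The sum therefore has norm at most $2(\sqrt k+1)\sigma/\gamma$. ∎

Let $\bar Y(w)$ be the mean of $Y_j$ when $w_j=w$ and its two blocks are independent and stationary. The Bellman error $r=c-Gf^w=G(h-f^w)$ is bounded and Lipschitz. By (6), the conditional means of $\delta(t)$ and $\delta^D(t)$ given $X(t)$ are $r(X(t))$ and $Dr(X(t))$. Hence (9) gives, for $z\in\mathbb R^\ell$,

$$z^T\bar Y(w)=\mathcal B(h-f^w,z),\qquad\mathcal B(g,z):=\langle f^z,Gg\rangle_\pi-\mathcal E(f^z,Gg).\tag{13}$$

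**Lemma 3.4.** *Let $\nu=\gamma/(2K)$. For $0<\eta\le1/q$,*

$$|w-w'+\eta[\bar Y(w)-\bar Y(w')]|^2\le(1-\nu\eta)|w-w'|^2.\tag{14}$$

*There is $w^\circ\in\mathsf W$ such that $w^\circ=\operatorname{Proj}_{\mathsf W}(w^\circ+\eta\bar Y(w^\circ))$ for all $\eta>0$, and*

$$\|f^{w^\circ}-h\|_\mu\le(1+3K/\nu)\min_{w\in\mathsf W}\|f^w-h\|_\mu.\tag{15}$$

*Proof.* The choice of $\kappa$ gives $2\varepsilon_\kappa\sqrt K\le\gamma/2$. Since $\|f^z\|_\mu=|z|$, Propositions 2.1 and 2.2 yield
$$\mathcal B(f^z,z)\ge(\gamma-2\varepsilon_\kappa\sqrt K)\|f^z\|_\pi^2\ge\nu|z|^2,\qquad|\mathcal B(g,z)|\le3K\|g\|_\mu|z|.$$
The left side of (14) is thus at most $(1-2\nu\eta+9K^2\eta^2)|w-w'|^2$. This proves (14), because $9K^2\eta\le\nu$.

The contraction principle gives a fixed point $w^\circ$ for $\eta=1/q$. The fixed-point property is equivalent to $(w^\circ-w)^T\bar Y(w^\circ)\ge0$ for all $w\in\mathsf W$, and this does not involve $\eta$. With $z=w^\circ-w$ we obtain
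$$\nu|z|^2\le\mathcal B(h-f^w,z)-\mathcal B(h-f^{w^\circ},z)\le3K\|h-f^w\|_\mu|z|.$$
The triangle inequality gives (15). ∎

**Lemma 3.5.** $\ \mathsf E|w_m-w^\circ|^2\le Cq^4R^2(1+\tau)/n$.

*Proof.* Suppose first that the $2m$ blocks used are independent and stationary, and condition on $w_j$.

Write $Y_j=\bar Z-\alpha\kappa\,\bar u\,\bar f$. Here $\bar u$ is the average of $u(X(t))$ over $I_{4j+3}$, and $\bar Z$ is the average defining $Y_j$ with $\bar f$ set to zero. Both temporal differences are bounded by $CR$. By (8), each summand of $\bar Z$ has second moment at most
$$CR^2\sum_{i=1}^\ell\big(\kappa^2\|u_i\|_\mu^2+\|Du_i\|_\mu^2\big)\le CR^2\tau.$$
Let $\operatorname{Var}$ denote the trace of the covariance. By independence,
$$\operatorname{Var}(\bar u\bar f)=\mathsf E|\bar u|^2\operatorname{Var}(\bar f)+\pi(f)^2\operatorname{Var}(\bar u).$$
Applying Lemma 3.3 to $\bar Z$, $\bar u$ and $\bar f$ gives $\operatorname{Var}(Y_j\mid w_j)\le\sigma^2/m$, with $\sigma^2=CR^2\tau$.

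Put $E_j=\mathsf E|w_j-w^\circ|^2$ and $s_j=j+q^2$. Projection is nonexpansive and $\nu q\ge2$, so (14) gives
$$E_{j+1}\le(1-2/s_j)E_j+q^2\sigma^2/(ms_j^2).$$
Multiplying by $s_j(s_j-1)$,
$$s_j(s_j-1)E_{j+1}\le(s_j-1)(s_j-2)E_j+q^2\sigma^2/m.$$
This telescopes. Since $E_0\le R^2$, we obtain $E_m\le(q^4R^2+q^2\sigma^2)/m^2$.

It remains to remove the independence assumption. In the actual chain, successive blocks are separated by $m$ steps. By A1, replacing a block by a stationary copy independent of its predecessors changes their joint law by at most $b_0\pi(v)\rho_0^m$ in total variation. By induction, the law of all the blocks is within $2mb_0\pi(v)\rho_0^m$ of the product law.

Since $|w_m-w^\circ|\le2R$, this adds at most $CR^2/m^2$ to the error. Finally, $n\le16m^2$. ∎

**Proof of Theorem 3.1.** The bound (11) follows from (15), Lemma 3.5 and B.1.

On the unit cube, $U_\kappa$ is diagonalized by the orthonormal cosines
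$$\chi_k(x)\propto\prod_i\cos(\varpi k_ix_i),\qquad k\in\mathbb Z_+^d,\ k_i<1/\Delta,$$
where $1/0=\infty$. Its eigenvalues are $(\kappa+\|D\chi_k\|_\mu^2)^{-1}$. The value of $\|D\chi_k\|_\mu^2$ is $\varpi^2|k|^2$ if $\Delta=0$, and $\sum_i4\Delta^{-2}\sin^2(\varpi k_i\Delta/2)$ otherwise. In both cases it lies in $[4|k|^2,\varpi^2|k|^2]$.

Among any $j$ distinct indices $k$, one has a coordinate at least $j^{1/d}-1$. The $j$th smallest value $\lambda_j$ of $\|D\chi_k\|_\mu^2$ therefore satisfies
$$1+\lambda_j\ge1+4(j^{1/d}-1)^2\ge\tfrac45j^{2/d}.$$
Now $\tau$ is the trace of $\kappa U_\kappa$ compressed to an $\ell$-dimensional subspace. It is at most the sum of the $\ell$ largest eigenvalues of $\kappa U_\kappa$, which gives (12). ∎

*Remark.* Replacing $(\kappa u,Du)$ by $(\phi,0)$ in (10) gives an ordinary relative TD algorithm, which ignores the Jacobians. The same proof, with $\mathcal E=0$, gives (11) with $\ell$ in place of $\tau$.

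### 3.3 Extension to unbounded costs and a growing basis

Fix an orthonormal basis $\phi_1,\phi_2,\dots$ of $L^2(\mu)$ consisting of admissible functions. Let $\Pi_\ell$ be the projection onto the first $\ell$ of them, or onto all of them if there are fewer.

The set
$$\mathcal C=\{g\in\mathsf H:\ |g|\le\sqrt v,\ \|Dg\|_\mu\le1\}$$
is relatively compact in $L^2(\mu)$. Indeed, Rellich's theorem applies on compact interior boxes (on a lattice these are finite sets), and $\mu(v)<\infty$ controls the remainder. Hence
$$\epsilon_\ell:=\sup\{\|g-\Pi_\ell g\|_\mu:\ g\in\mathcal C\cup\{c\}\}\to0.$$

The estimates are updated when $n$ is a power of two, and held fixed in between. Run (10) with the first $\ell$ basis functions, the cost $\Pi_\ell c$, the parameters $\kappa=q=\ell$, and $\mathsf W=\{|w|\le\ell\}$. Let $R_\ell\ge1$ be a nondecreasing sequence of valid values of $R$ for these choices. We take $\ell=\ell_n$ to be the largest integer with $\ell^6R_\ell^2\le\sqrt n$. This is defined for large $n$ and tends to infinity.

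With $k=\min(\ell,1/\epsilon_\ell)$, set
$$f_n=kU_k\hat f,\qquad b(n)=\frac1n\sum_{t<n}\big[\mathbf 1\{|D\psi|\le\ell\}\,D\psi^TDf_n\big](X(t)),\qquad\theta(n)=M(n)^{-1}b(n).$$

**Proof of Theorem 3.2.** Constants may now depend on the model. For large $n$, the conditions on $\kappa$ and $q$ hold, and the coefficient vector of $\Pi_\ell h$ lies in $\mathsf W$.

By Proposition 2.1, a positive multiple of $h$ belongs to $\mathcal C$. By the same proposition, the value function for the cost $\Pi_\ell c$ is within $C\epsilon_\ell$ of $h$. So (15) gives $\|f^{w^\circ}-h\|_\mu\le C\epsilon_\ell$.

Lemma 3.5 gives $\ell\,\mathsf E|w_m-w^\circ|^2\le C/\sqrt n$, which is summable over powers of two. Therefore $\sqrt k\,\|\hat f-h\|_\mu\to0$ a.s. By (8), $kU_k(\hat f-h)\to0$ in $\mathsf H$.

For the resolvent of a closed symmetric form, $kU_kh\to h$ in the form norm as $k\to\infty$, whenever $h$ is in the form domain [14, §1.3]. Thus $f_n\to h$ in $\mathsf H$ a.s., which is the first assertion.

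For the second, let $F_j=\mathbf 1\{|D\psi|\le\ell\}D\psi^TD(kU_k\phi_j)$. By (8), $\|F_j\|_\pi^2\le C\ell^3$. Cauchy–Schwarz, the bound $|w_m|\le\ell$, and Lemma 3.3 give
$$\mathsf E\Big|b(n)-\int\mathbf 1\{|D\psi|\le\ell\}D\psi^TDf_n\,d\pi\Big|^2\le\frac{C\ell^6}{n}\le\frac{C}{\sqrt n}.$$
This is again summable. The integral converges to $b$ a.s. by the first assertion, and $M(n)\to M$ by the ergodic theorem. ∎

## 4 Optimal rates

In this section $\mathsf X$ is the unit cube. Write $s=s_0+s_1\ge1$, with $s_0$ an integer and $0<s_1\le1$. The $C^s$ norm on $\mathbb R^d$ controls the derivatives of order at most $s_0$, and the $s_1$-Hölder constants of those of order $s_0$.

Fix $R>0$, $L\ge2$, $K\ge1$, $b_0\ge2$ and $\rho_0\in[\frac12,1)$. Let $\mathcal M$ be the class of models such that:

- A1 holds with $v\equiv1$, and A2 and B.1 hold, with these constants;
- $c$ and $h$ are restrictions of functions with $C^s$ norm at most $R$.

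Let $\mathcal R_n^D=\inf\sup_{\mathcal M}\mathsf E\|\hat f-h\|_\pi^2$. The infimum is over all estimators that know $c$ and observe $n$ transitions with their Jacobians. Define $\mathcal R_n^0$ in the same way for estimators that observe only the states.

**Theorem 4.1.** *Let $\Delta=0$, or let $1/\Delta\ge6$ be an integer. For $\alpha\in[\frac12,1]$ and $n\ge n_0(s,d)$,*

$$\mathcal R^D_n\asymp\begin{cases}n^{-1},&d=1,\\ n^{-1}\log\min(n,1/\Delta),&d=2,\\ \min\big(n^{-2s/(2s+d-2)},\ \Delta^{2-d}/n\big),&d\ge3,\end{cases}$$

*whereas*
$$\mathcal R_n^0\asymp\min\big(n^{-2s/(2s+d)},\ \Delta^{-d}/n\big).$$

*If $\Delta=0$ and $d\ge3$, the minimax value of $\mathsf E\|D\hat f-Dh\|_\pi^2$ with Jacobians is of order $n^{-2(s-1)/(2s+d-2)}$.*

*The implied constants do not depend on $n$, $\Delta$ or $\alpha$. The upper bounds hold for all $\alpha\in[0,1]$, and those with Jacobians are attained by (10).*

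When $\Delta=0$, the models used in the lower bound are strict contractions. Assuming stable sensitivities would therefore not improve these rates.

### 4.1 Upper bounds

Multiply an extension of $h$ by a smooth cutoff that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Extend the product with period 3.

The tensor-product de la Vallée Poussin mean of order $J$ is convolution with a kernel of $L^1$ norm at most $3^d$. It has degree at most $2J$ in each variable, and reproduces trigonometric polynomials of degree $J$. By Jackson's theorem, the best uniform approximation of degree $J$ has error at most $CRJ^{-s}$ [15]. The mean thus has $C^s$ norm at most $CR$, and is within $CRJ^{-s}$ of $h$ on $\mathsf X$.

Let $\{f^w:w\in\mathsf W\}$ consist of the restrictions to $\mathsf X$ of all trigonometric polynomials of this degree with $C^s$ norm at most $CR$. Then $\ell\le(4J+1)^d$. Proposition 2.1(ii) and Theorem 3.1 give
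$$\mathsf E\|\hat f-h\|_\pi^2\le C\Big[J^{-2s}+\frac1n\sum_{j\le\ell}j^{-2/d}\Big].$$

Take $J=\lceil n^{1/(2s+\max(d-2,0))}\rceil$. If $1/\Delta\le J$, use instead all functions on $\mathsf X$ with $\|f\|_{\rm Lip}\le CR$. Then $\ell=\Delta^{-d}$ and the approximation error vanishes. This proves the upper bound on $\mathcal R_n^D$. The bound on $\mathcal R_n^0$ follows in the same way from the remark in Section 3.2, with $J=\lceil n^{1/(2s+d)}\rceil$.

For the gradient, $g=\hat f-h$ has bounded $C^s$ norm, which settles the case $s=1$. If $s>1$, divide the cube into cells of side $1/J$. On each cell, $g$ differs from its Taylor polynomial $T$ by $O(J^{-s})$, and the gradients differ by $O(J^{1-s})$. By scaling, $\|DT\|\le CJ\|T\|$ in $L^2$ of the cell. Hence
$$\|Dg\|_\mu\le C(J\|g\|_\mu+J^{1-s}),$$
which gives the stated rate. ∎

### 4.2 Lower bounds

Let $c(x)=c_0\cos(\varpi x_1)$, with $c_0>0$ small. Consider smooth functions $f$ with $\mu(f)=\mu(fc)=0$ and with $C^s$ norm below a small constant. In particular, we require $|f|\le\frac12$ and that $f$ be $\frac12$-Lipschitz. We attach a model to each such $f$.

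Let $V$ be uniform on $[0,2)$. Independently, let $\xi\in\mathbb R^d$ have i.i.d. coordinates with density $\omega^2$, where $\omega\ge0$ is Lipschitz and supported in $[-1/(4\sqrt d),1/(4\sqrt d)]$. Define $Y(x)$ by

$$Y(x)+\varpi^{-1}f(x)\sin(\varpi Y(x))=V+\xi^Tx.\tag{16}$$

The left side has derivative at least $\frac12$ in $Y$. So $Y$ is well defined, with Lipschitz constant at most $2(\frac14+\frac1{2\varpi})<1$.

The first coordinate of the next state is $\operatorname{dist}(Y(x),2\mathbb Z)$. The others are fresh uniform variables on $[0,1]$. If $\Delta>0$, the result is rounded to the center of its cell. Thus A2 holds with $L=2$.

The variable $Y(x)\bmod2$ is independent of $\xi$, and has density $\frac12[1+f(x)\cos\varpi y]$. Consequently,
$$P(x,dy)=[1+\sigma_\Delta f(x)\cos\varpi y_1]\,\mu(dy),\qquad\sigma_\Delta=\frac{\sin(\varpi\Delta/2)}{\varpi\Delta/2}\in[2/\varpi,1],$$
with $\sigma_0=1$. The orthogonality conditions give $\pi=\mu$, $P^2(x,\cdot)=\mu$, and

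$$h=c+\tfrac12\alpha c_0\sigma_\Delta f.\tag{17}$$

These models belong to $\mathcal M$, and estimating $h$ is equivalent to estimating $f$.

**Lemma 4.2.** *For two such functions $f,f'$, the squared total variation distance between the laws of the observations is at most*
$$Cn\big(\|f-f'\|_\mu^2+\|Df-Df'\|_\mu^2\big).$$
*If only the states are observed, the gradient term can be omitted.*

*Proof.* At state $x$, reveal $y=Y(x)\bmod2$, $z=DY(x)$, and the fresh uniform variables. On a lattice, omit the coordinates $z_i$ for which $x^i=x$. The next state and the Jacobian are functions of these data that do not depend on $f$.

Applying $D_i$ to (16) gives $\xi_i=\Xi_i$, where
$$\Xi_i=z_i+\varpi^{-1}D_if(x)\sin\varpi(y+\Delta z_i)+f(x)\,z_i\int_0^1\cos\varpi(y+t\Delta z_i)\,dt.$$
By a change of variables, the density of $(y,z)$ is
$$\varrho_f(y,z\mid x)=\tfrac12[1+f(x)\cos\varpi y]\prod_i\omega^2(\Xi_i)\,[1+f(x^i)\cos\varpi(y+\Delta z_i)].$$
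It is supported where all $|z_i|\le1$. On that set, its square root is a product of bounded factors, each uniformly Lipschitz in $(f(x),Df(x))$. Hence
$$H(x):=\int\big(\sqrt{\varrho_f}-\sqrt{\varrho_{f'}}\big)^2dy\,dz\le C\big(|f-f'|^2+|Df-Df'|^2\big)(x).$$

Let $Q_t,Q_t'$ be the two densities of the data from the first $t$ transitions, and let $a_t=\int\sqrt{Q_tQ'_t}$. Then $a_0=1$. Under both laws $X(t)\sim\mu$, so
$$a_t-a_{t+1}=\tfrac12\int\sqrt{Q_tQ'_t}\,H(x_t)\le\tfrac14\int(Q_t+Q'_t)H(x_t)=\tfrac12\mu(H).$$
The squared total variation distance is at most $2(1-a_n)\le n\mu(H)$.

If only states are observed, $z$ need not be revealed, and the product over $i$ disappears from $\varrho_f$. ∎

We use Assouad's lemma [16, §2.7] in the following form. Let $g_j$ be orthogonal in a Hilbert space, and consider the functions $f=\sum_j\pm g_j$. If changing one sign changes the law of the data by at most $\frac12$ in total variation, then every estimator has worst-case mean-square error at least $\frac14\sum_j\|g_j\|^2$.

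**Proof of the lower bounds in Theorem 4.1.** Throughout, $\epsilon>0$ is a sufficiently small constant.

*Jacobians observed, $d\le2$.* Let $J=\lfloor\min(1/\Delta,n^{1/(2s+2d)})\rfloor$, and take
$$g_k=\frac{\epsilon\,\chi_k}{|k|\sqrt n},\qquad k\in\{0,\dots,J-1\}^d\setminus\{0,e_1\}.$$
These functions are orthogonal to each other, to $1$, and to $c$. Every signed sum has $C^s$ norm at most $C\epsilon J^{s+d}/\sqrt n\le C\epsilon$. Also, $n(\|g_k\|_\mu^2+\|Dg_k\|_\mu^2)\le C\epsilon^2$.

Lemma 4.2, Assouad's lemma and (17) give a lower bound of order $n^{-1}\sum_k|k|^{-2}$. This has order $1/n$ if $d=1$, and $n^{-1}\log J$ if $d=2$, as required.

*The remaining cases.* For $6\le J\le1/\Delta$, choose at least $(J/2)^d$ points $y\in\mathsf X$ whose mutual sup-distances are at least $1/J$. Let $\beta$ be smooth, equal to one on $[-\frac14,\frac14]^d$, and supported in $(-\frac12,\frac12)^d$. The bumps $\beta_y(x)=\beta(J(x-y))$ have disjoint supports. Since $\Delta\le1/J$,
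$$\|\beta_y\|_\mu^2\asymp J^{-d},\qquad\|D\beta_y\|_\mu^2\le CJ^{2-d}.$$

Group the bumps in triples. In each triple, choose a combination with unit coefficient vector that is orthogonal to $1$ and $c$. Multiply it by an amplitude $\lambda$ to obtain $g_j$. Every signed sum has $C^s$ norm at most $C\lambda J^s$, and $\sum_j\|g_j\|_\mu^2\asymp\lambda^2$. We make two choices.

- With Jacobians and $d\ge3$, take $J=\min(1/\Delta,n^{1/(2s+d-2)})$ and $\lambda^2=\epsilon^2J^{d-2}/n$.
- With states only, take $J=\min(1/\Delta,n^{1/(2s+d)})$ and $\lambda^2=\epsilon^2J^{d}/n$.

In each case $\lambda J^s\le\epsilon$, and the bound in Lemma 4.2 is at most $C\epsilon^2$. The risk is therefore at least of order $\lambda^2$, which is the claimed rate.

Finally, if $\Delta=0$, the gradients $Dg_j$ are also orthogonal, and $\sum_j\|Dg_j\|_\mu^2\asymp\lambda^2J^2$. This gives the lower bound for the gradient. ∎

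## 5 Examples

### 5.1 Unstable sensitivity processes

*A model that satisfies B and violates (5).* On $\mathbb R$, let
$$X(t+1)=\sin(\beta X(t))+N(t+1),\qquad\beta\ge1,$$
where $N(t)$ has the standard Laplace law $\mu$. Doeblin's condition holds and $P(1+x^2)$ is bounded. So A1 holds both with $v\equiv1$ and with $v=1+x^2$, and B.2 follows. The density
$$p(y)=\mathsf E_\pi\exp\big(|y|-|y-\sin\beta X|\big)$$
lies in $[e^{-1},e]$ and is Lipschitz. The results of Section 3 therefore apply for every $\beta$.

Since $\pi\le e\mu$, the density of $\beta X\bmod\varpi$ is bounded uniformly in $\beta$. Thus $\mathsf E\log|A(1)|\ge\log\beta-C$. For large $\beta$, Jensen's inequality shows that $\mathsf E|S(t)|$ grows exponentially. Condition (5) then fails with $f(x)=g(x)=x$.

*Assumptions A1 and A2 alone are not enough.* Let $\alpha=1$, $c(x)=x-\sin x$ and $\psi(x)=x$. Let $N(t)$ be a fair coin with values in $\{0,1\}$. For $\vartheta\in\{1,\frac43\}$, put
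$$a(x,N)=2N\,[x-c(x)/\vartheta].$$
The map is smooth and Lipschitz, and $|a(x,N)|\le|x|/2+2$. The origin is absorbing, and is reached by time $t$ with probability at least $1-2^{-t}$. So A1 holds with $v=1+x^2$ and $\pi=\delta_0$.

Direct substitution in Poisson's equation gives $h(x)=\vartheta x$, so $\theta^*=\vartheta$. In steady state, however, $X(t)=0$ and $A(t)=2N(t)$ for both values of $\vartheta$. No algorithm based on these observations is consistent for both models.

### 5.2 The original recursion on a lattice

Algorithm (10) evaluates $f$ at the perturbed next state, so it needs no chain rule. The recursion (4) does need one. The next result identifies exactly when this is harmless. The argument is related to path coupling [17] and to the intertwining of discrete gradients [18].

**Proposition 5.1.** *Let $\mathsf X=\Delta\mathbb Z_+^d$. Suppose that A1 and A2 hold, $|x|^4\in L^v_\infty$, and $v(x+\Delta e_i)\le Cv(x)$ for all $x,i$. The following are equivalent.*

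*(i) Almost surely, each column of $A(1)$ is zero or a standard basis vector.*

*(ii) The $\nabla$-LSTD algorithm (4) converges a.s. to $\theta^*$ for every $\alpha\in[0,1]$, and all $c,\psi$ with $c^2,|\psi|^2\in L^v_\infty$ and $M$ nonsingular.*

Neither (5) nor Assumption B is assumed here.

*Proof.* Suppose that (i) holds. By induction, the trajectory started at $X(0)+\Delta e_i$ with the same noise is $X(t)+\Delta S(t)e_i$, and $S(t)e_i$ is zero or a basis vector. For $\pi(x)>0$ it follows that

$$DP^tc(x)=\mathsf E_x[S(t)^TDc(X(t))].\tag{18}$$

Apply the same identity to $g(x)=\sum_jx_j$, and put $y=\rho_0^tv(x)$. By A1,
$$\mathsf P_x\{S(t)e_i\ne0\}=D_iP^tg(x)\le C\min(1,y).$$
Also $P^tv(x)\le C(1+y)$. Since $(1+y)\min(1,y)\le2y$, Cauchy–Schwarz gives
$$\mathsf E_x\big[|S(t)|\,|Dc(X(t))|\big]\le C\rho_0^{t/2}\sqrt{v(x)}.$$

It follows that (4) has a stationary solution on the two-sided time axis, given by an a.s. finite sum, and that $\zeta(t)^TDc(X(t))$ is integrable for this solution. Every other solution eventually coincides with it, because $S(t)=0$ for large $t$. By the ergodic theorem, the estimates of $b$ converge a.s. to

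$$\sum_{t\ge0}\alpha^t\,\mathsf E\big[D\psi(X(0))^TS(t)^TDc(X(t))\big].\tag{19}$$

On the other hand, Proposition 2.1(i) gives

$$b=\sum_{t\ge0}\alpha^t\,\mathsf E_\pi[D\psi^TDP^tc].\tag{20}$$

The two series agree by (18), which proves (ii).

For the converse, take $\psi=g$ and $c(x)=|x|^2+g(x)^2$. The matrices $A(t)$ are bounded, so (4) is a uniform contraction for small $\alpha$. For such $\alpha$, the limit is again (19), and (20) still holds. For $z\in\mathbb Z^d$,
$$\frac{c(x+\Delta z)-c(x)}\Delta-z^TDc(x)=\Delta\Big[\sum_jz_j(z_j-1)+g(z)(g(z)-1)\Big].$$
This quantity is nonnegative, and vanishes only when $z$ is zero or a basis vector.

The coefficients of $\alpha$ in (20) and (19) differ by its expectation, summed over the columns $z$ of $A(1)$. If (i) fails, this difference is positive. The algorithm is then inconsistent for all small $\alpha>0$. ∎

The speed-scaling queue of [1] evolves as $X(t+1)=X(t)-\mathrm f(X(t))+N(t+1)$, so $A(t+1)=1-D\mathrm f(X(t))$. The policy used there, $\min(x,1+\varepsilon\sqrt x)$, is nondecreasing and 1-Lipschitz. Once it is rounded down to the lattice, its increments are $0$ or $\Delta$, and condition (i) holds. In that model, replacing gradients by differences involves no approximation.

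## 6 Conclusions

Differential TD learning does not need a stable sensitivity process when the chain has a spectral gap and a Lipschitz invariant density. Under these conditions, the observed Jacobians remove two dimensions from the estimation problem on the cube, and no algorithm obtains more from them in the minimax sense.

The results also answer the question raised in [1] about discrete state spaces. The original recursion is consistent precisely when one extra customer either remains a single extra customer or leaves. The statistical advantage of differential observations persists on every lattice: on the one-dimensional cube, they remove the number of states from the error bound.

It remains open whether the rates of Theorem 4.1 hold when the invariant density is only bounded above and below.
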